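# LQG Information Design as a Small-Uncertainty Limit: Universality and the Exact Tail Exponent in Smooth Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information design in smooth, strongly monotone games with finitely many agents and scalar actions. The state is a shock of size $\varepsilon$ that shifts every agent's incentives around an interior equilibrium. For a Gaussian shock and a smooth objective of at most quadratic growth, the optimal value over all information structures is given to order $\varepsilon^2$ by the semidefinite program of LQG information design, with an objective corrected for the curvature of incentives. One Gaussian information structure is optimal to this order. The accuracy is governed by an exponent $p^*\in(2,\infty]$ that depends only on the Jacobian of the game. When $p^*$ is finite, the largest probability with which information can move actions by a small fixed amount is $\varepsilon^{p^*+o(1)}$, even for a bounded shock. In the linearized game, actions can have a Pareto tail of index $p^*$ and of no smaller index. In the worst case over objectives, the error of the LQG approximation has exponent exactly $\min\{p^*,3\}$. In linear Cournot oligopoly, $p^*$ is finite if and only if there are at least four firms, and $p^*-2$ is of order $n^{-1/2}$ for a large number $n$ of firms.

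## 1 Introduction

A designer who informs several interacting agents chooses a joint distribution of signals and the state, which is an infinite-dimensional problem. Miyashita and Ui (2025), henceforth MU, solve it in linear-quadratic-Gaussian (LQG) environments. There only covariances matter, Gaussian signals suffice, and the problem is a semidefinite program (SDP). Their reduction no longer applies once a best response is curved, an action is bounded, or the objective is not quadratic.

The usual defense of a linear-quadratic model is that it approximates a smooth model under small shocks. In information design this defense has a gap, because the designer can tailor the signals to the size of the shock. A shock of size $\varepsilon$ limits the variance of actions to $O(\varepsilon^2)$. This leaves room for moves of order one with probability of order $\varepsilon^2$. Such moves would matter as much as everything the approximation retains, and no Taylor expansion could evaluate them.

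We determine how likely large moves can be, and use the answer to solve the design problem to second order. We consider smooth, strongly monotone games with scalar actions and an interior equilibrium, in which the state affects every agent's marginal payoff. Let $Q$ be minus the Jacobian of marginal payoffs at that equilibrium. The *tail exponent* $p^*$ is the smallest $p\ge2$ for which no positive weights $d_i$ satisfy
$$
\sum_i d_i\,\operatorname{sign}(x_i)|x_i|^{p-1}(Qx)_i>0\qquad\text{for all }x\ne0. \tag{1}
$$
It always exceeds 2 and may be infinite.

Our first result is that LQG information design is the common limit of all these problems. For a Gaussian shock and a smooth objective of at most quadratic growth, the optimal value is
$$
v_0+\varepsilon^2v_2+O(\varepsilon^p)\qquad\text{for every }p<p^*\text{ with }p\le3.
$$
Here $v_2$ is computed from MU's program, whose Gaussian solution is optimal to the same accuracy. The exponent $\min\{p^*,3\}$ cannot be raised, for all objectives at once, in any game. MU's linear optimality condition holds asymptotically for every nearly optimal policy. Under their sufficient condition for noise-freeness, the error falls to $O(\varepsilon^4)$.

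Our second result gives $p^*$ its meaning. If $p^*$ is finite, the maximal probability of a move of small fixed size, over all information structures, is $\varepsilon^{p^*+o(1)}$. This holds for every nondegenerate shock with finite moments, including a bounded one. In MU's own model, the unique equilibrium can have a Pareto tail of index $p^*$ although the state is Gaussian. Gaussian signals therefore reproduce every equilibrium covariance matrix but can miss the tail risk entirely.

We also characterize when $p^*$ is finite. For network games of strategic substitutes, we bound it below in terms of the chromatic number, with the right order on complete networks.

*Related literature.* Bergemann and Morris (2013) and Bergemann, Heumann and Morris (2015) bound second moments across Gaussian information structures in linear-quadratic games. The program we use, its dual, and its structural consequences are due to MU. Smolin and Yamashita (2026) develop dual certificates for general smooth games and use them to solve symmetric linear-quadratic ones. We obtain an asymptotic solution without symmetry or quadratic payoffs. Cieslak, Malamud and Schrimpf (2020) use small-uncertainty expansions for public announcements. Correcting the objective by the curvature of the constraints is standard in optimal policy (Benigno and Woodford, 2012). The new difficulty here is uniformity over private information structures.

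Our tail construction is a contagion argument in the tradition of Rubinstein (1989). Kajii and Morris (1997) bound contagion when payoffs change arbitrarily with small probability, whereas our payoffs change slightly with probability one. Weinstein and Yildiz (2007) relate the impact of higher-order beliefs to contraction of best responses. We find the ex ante probability of a large impact under a common prior when contraction fails.

Several tools have precedents outside economics. Condition (1) is known in control theory as diagonal stability relative to the $p$-norm (Pastravanu and Voicu, 2006). Gaining integrability above the exponent 2 from coercivity goes back to Meyers (1963). Matching a homogeneous certificate with a self-similar example follows Burkholder (1984) and the staircase constructions of Faraco (2003). The moment identity in our example is the one behind linear regression for stable laws (Kanter, 1972).

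*Organization.* Section 2 gives an example and Section 3 sets up the model. Section 4 contains the main results. Sections 5 and 6 treat the structure of optimal policies and network games. Section 7 discusses scope. Proofs are in the Appendix.

## 2 Leading example

Nine firms choose outputs $a_i$ and earn $(1+\theta-\sum_ja_j)a_i$. Measure outputs as deviations from the equilibrium at $\theta=0$, and ignore nonnegativity for now. Firm $i$'s best response is its conditional expectation of $(\theta-\sum_{j\ne i}a_j)/2$.

Suppose that the designer draws a leader at random, a random sign, and a Pareto variable $T$ with $\Pr(T>t)=t^{-p}$ for $t\ge1$. All are independent of $\theta$. Up to the sign and a small scale factor, she recommends $3T$ to the leader and $-T$ to each of the other eight firms. A firm learns its recommendation but not its role.

Consider a firm that receives a large recommendation $x$. The odds that it is the leader are $3^p:8$.

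- If it is the leader, its rivals' deviations sum to $-8x/3$, and it would like to play $4x/3$.
- Otherwise they sum to $-3x+7x=4x$, and it would like to play $-2x$.

Choose $3^p=72$, so that $p\approx3.89$. The odds are then $9:1$, and the best response is
$$
\tfrac9{10}\cdot\tfrac43x-\tfrac1{10}\cdot2x=x.
$$
Every large recommendation is obeyed, although none carries information about demand.

Only the smallest recommendations need support from the state, and a shock of size $\varepsilon$ can supply it at scale $\varepsilon$. Output can thus have an infinite fourth moment when demand is Gaussian or even bounded. With nonnegative outputs, Theorem 3 shows that a move of small fixed size can still have probability at least $c\varepsilon^{3.9}$. The general analysis finds the heaviest tail that any information structure can produce.

## 3 Model

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, $e_i$ for the $i$th unit vector, and $A\bullet B=\operatorname{tr}(A^\top B)$. Let $x^{\langle s\rangle}=\operatorname{sign}(x)|x|^s$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the primitives and on the exponents in use. They never depend on $\varepsilon$ or on the information structure.

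### 3.1 Setup

Agent $i\in[n]$ chooses $a_i$ from a closed interval $\mathcal A_i$, possibly unbounded. Let $\mathcal A=\prod_i\mathcal A_i$. The state is $\theta=\varepsilon\xi\in\mathbb R^m$, where $\varepsilon\in(0,1]$ and the law of $\xi$ is fixed. Agent $i$'s payoff $u_i(a,\theta)$ is differentiable in $a_i$, and we put $F_i=-\partial u_i/\partial a_i$. The designer has a Borel objective $v(a,\theta)$. Write $v_0=v(0,0)$ and
$$
Q=D_aF(0,0),\qquad R=-D_\theta F(0,0).
$$

**Basic Assumption.**

(a) $F$ is Lipschitz on $\mathcal A\times\mathbb R^m$. For some $\kappa>0$ and all $a,a',\theta$,
$$(a-a')\cdot(F(a,\theta)-F(a',\theta))\ge\kappa|a-a'|^2.$$

(b) The origin is interior to $\mathcal A$, and $F(0,0)=0$.

(c) $F$ and $v$ are $C^4$ near the origin, and $|v(a,\theta)|\le C(1+|a|^2+|\theta|^2)$.

(d) $\xi$ has mean zero, variance $Z\succ O$, and finite moments of all orders. Every row $R_i$ of $R$ is nonzero.

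We maintain this assumption throughout. Part (a) implies $x^\top Qx\ge\kappa|x|^2$ and is the nonlinear counterpart of MU's condition $Q+Q^\top\succ O$. Since payoffs can be rescaled, it also covers weighted monotonicity in the style of Rosen (1965). Part (b) places the interior complete-information equilibrium at the origin.

### 3.2 Bayes Nash equilibrium

An *information structure* $\pi$ is a joint distribution of $\xi$ and private signals $\eta_1,\dots,\eta_n$ with the given marginal for $\xi$. The same $\pi$ can thus be used for every $\varepsilon$. Write $\mathrm E_i=\mathrm E[\,\cdot\mid\eta_i]$. Let $H$ be the space of square-integrable profiles whose $i$th coordinate is $\eta_i$-measurable, and let $H_{\mathcal A}$ consist of those with values in $\mathcal A$.

Payoffs are concave in own actions. Hence $a\in H_{\mathcal A}$ is a Bayes Nash equilibrium if and only if
$$
\mathrm E[F(a,\theta)\cdot(a'-a)]\ge0\qquad\text{for all }a'\in H_{\mathcal A}; \tag{2}
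$$
see Ui (2016). There is a unique solution $a^{\pi,\varepsilon}$, because $a\mapsto\operatorname{Proj}_{H_{\mathcal A}}(a-tF(a,\theta))$ is an $L^2$ contraction for small $t>0$. It satisfies $\mathrm E_iF_i=0$ wherever $a_i$ is interior. Define
$$
J_\varepsilon(\pi)=\mathrm E\,v(a^{\pi,\varepsilon},\theta),\qquad J_\varepsilon^*=\sup_\pi J_\varepsilon(\pi).
$$

### 3.3 The associated LQG problem

The *linearized game* has a unique equilibrium $b^\pi\in H$, characterized by $\mathrm E_i[(Qb^\pi-R\xi)_i]=0$ for all $i$.

Let $\ell$ solve $Q^\top\ell=\nabla_av(0,0)$. The first-order Taylor polynomial of $v-\ell\cdot F$ at the origin then does not involve $a$. Let $L$ be $v-\ell\cdot F$ minus that polynomial, and write the quadratic Taylor term of $L$ as
$$
L_2(a,\theta)=a^\top Va+a^\top W\theta+\theta^\top U\theta,
$$
with $V$ and $U$ symmetric.

The term $\ell\cdot F$ is needed because, unlike in MU, information moves mean actions at order $\varepsilon^2$. For instance, take one agent with $F=a+a^2-\theta$ near the origin and $v=a$. Then $L_2=-a^2$, so information hurts the designer although $v$ is linear.

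MU's program for the environment $(Q,R,V,W,Z)$ is
$$
v^{\rm sdp}=\max_{X,Y}\ V\bullet X+W\bullet Y\quad\text{s.t.}\quad\operatorname{diag}(XQ^\top)=\operatorname{diag}(YR^\top),\quad\begin{bmatrix}X&Y\\Y^\top&Z\end{bmatrix}\succeq O. \tag{P}
$$
The feasible set is compact, since $\kappa\operatorname{tr}X\le R\bullet Y\le C\sqrt{\operatorname{tr}X}$. Put $v_2=v^{\rm sdp}+U\bullet Z$.

When $\xi$ is Gaussian, fix a solution of (P). Let $\pi^{\rm g}$ make $(\eta,\xi)$ a centered Gaussian vector with that covariance matrix. Then $(Q\eta-R\xi)_i$ is independent of $\eta_i$, so $b^{\pi^{\rm g}}=\eta$, as in MU's Lemma 2.

### 3.4 The tail exponent

**Definition 1.** For $p\ge2$, $Q$ is *$p$-stable* if (1) holds for some $d_1,\dots,d_n>0$. The *tail exponent* is
$$p^*=\inf\{p\ge2:Q\text{ is not }p\text{-stable}\},\qquad\inf\emptyset=\infty.$$

The matrix $Q$ is 2-stable with equal weights. By compactness of the unit sphere, $p$-stability is an open condition in $p$. Thus $p^*>2$, and $Q$ is not $p^*$-stable if $p^*<\infty$.

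## 4 Main results

**Theorem 1 (Universality).**

(i) For every $p\in(2,p^*)$ with $p\le4$,
$$\sup_\pi\big|J_\varepsilon(\pi)-v_0-\varepsilon^2\,\mathrm EL_2(b^\pi,\xi)\big|=O(\varepsilon^{1+p/2}).$$

(ii) Let $\xi$ be Gaussian. For every $p\in(2,p^*)$ with $p\le3$,
$$J_\varepsilon^*=v_0+\varepsilon^2v_2+O(\varepsilon^p)\qquad\text{and}\qquad J_\varepsilon^*-J_\varepsilon(\pi^{\rm g})=O(\varepsilon^p).$$

(iii) Let $\xi$ be Gaussian. For every game satisfying the Basic Assumption, there is a smooth bounded objective for which the expansion in (ii) fails for all $p>\min\{p^*,3\}$.

By part (i), the linearized game evaluates all information structures at once with an error of smaller order than $\varepsilon^2$. By part (ii), a second-order optimal policy is found by solving one SDP, whose data are first and second derivatives of $F$ and $v$ at one point.

The reason is that the variance of actions cannot hide in rare events. The next result gives the exact extent of this property.

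**Proposition 2.** If $2\le p<p^*$, then $\sup_\pi\mathrm E|b^\pi|^p<\infty$. If $p^*<\infty$, there are an information structure $\pi^{\rm c}$ and $c>0$ such that
$$\Pr(|b^{\pi^{\rm c}}|>t)=c\,t^{-p^*}\qquad\text{for all }t\ge1.$$

The two statements are the two sides of a separation argument. If weights satisfying (1) exist, testing agent $i$'s first-order condition against $d_ib_i^{\langle p-1\rangle}$ bounds the $p$th moment. If none exist, there is a random direction along which Pareto recommendations are obeyed, as in Section 2. The state is needed only to start this cascade.

In the nonlinear game, the cascade leaves the region where linearization is accurate. Its exponent nevertheless survives.

**Theorem 3 (Exact probability of large moves).**

(i) For all $\delta>0$ and $2\le p<p^*$, there is $C_\delta$ such that
$$\sup_\pi\Pr(|a^{\pi,\varepsilon}|>\delta)\le C_\delta\,\varepsilon^p.$$

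(ii) If $p^*<\infty$, there are $c,\delta_0>0$ such that
$$\Pr(|a^{\pi^{\rm c},\varepsilon}|>\delta)\ge c\,(\varepsilon/\delta)^{p^*}\qquad\text{for all }0<\varepsilon\le\delta\le\delta_0.$$

Hence, if $p^*<\infty$ and $\delta\le\delta_0$ is fixed, then $\sup_\pi\Pr(|a^{\pi,\varepsilon}|>\delta)=\varepsilon^{p^*+o(1)}$ as $\varepsilon\to0$.

The theorem can be read as a robust prediction for an analyst who does not know the agents' information. The exponent does not depend on the law of the shock, on $R$, or on the shape of the game away from the equilibrium, as long as the Basic Assumption holds.

## 5 Noise-freeness and state-identifiability

Let $\xi$ be Gaussian in this section. Following MU, for diagonal $\Lambda$ define
$$A_\Lambda=\frac{\Lambda Q+Q^\top\Lambda}2-V,\qquad B_\Lambda=\frac{\Lambda R+W}2.$$
Call $\Lambda$ *dual optimal* if some symmetric $\Gamma$ satisfies
$$M_\Lambda\equiv\begin{bmatrix}A_\Lambda&-B_\Lambda\\-B_\Lambda^\top&\Gamma\end{bmatrix}\succeq O,\qquad Z\bullet\Gamma=v^{\rm sdp}.$$
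MU show that such a $\Lambda$ exists and that optimal Gaussian policies in the linearized game satisfy $A_\Lambda b=B_\Lambda\xi$. This relation also constrains every good policy in the nonlinear game.

**Corollary 4.** Let $\Lambda$ be dual optimal, and let $p\in(2,p^*)$ with $p\le3$. For every $\pi$,
$$\mathrm E|A_\Lambda a^{\pi,\varepsilon}-B_\Lambda\theta|^2\le C\big(J_\varepsilon^*-J_\varepsilon(\pi)+\varepsilon^p\big).$$

Consider policies whose loss is $o(\varepsilon^2)$. If $B_\Lambda$ has full column rank, their actions identify the state up to an $L^2$ error $o(\varepsilon)$. If $A_\Lambda$ is invertible, the state determines their actions to the same accuracy. In the second case the approximation is much sharper.

**Theorem 5.** Suppose that $\xi$ is Gaussian and some dual optimal $\Lambda$ has $A_\Lambda\succ O$. Whatever the value of $p^*$, both $J_\varepsilon^*$ and $J_\varepsilon(\pi^{\rm g})$ equal $v_0+\varepsilon^2v_2+O(\varepsilon^4)$.

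A large move must be supported by much more frequent small ones. When $A_\Lambda\succ O$, every departure from the noise-free policy has a quadratic cost, and the cost of the small moves exceeds any gain from the large one.

## 6 Applications to network games

Let $\rho$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $|q_{ij}|/q_{ii}$. These entries are the absolute slopes of best responses.

**Proposition 6.** $p^*=\infty$ if and only if $\rho\le1$.

Under strategic complements, meaning $q_{ij}\le0$ for $i\ne j$, a Perron vector $x$ gives $0<x^\top Qx=(1-\rho)\sum_iq_{ii}x_i^2$. Hence $p^*=\infty$, and large moves are less likely than any power of $\varepsilon$.

For substitutes, let $Q=I-\beta G$ with $\beta<0$, where $G$ is the adjacency matrix of a connected undirected graph on $n\ge2$ vertices. Write $\mu_{\min},\mu_{\max}$ for its extreme eigenvalues. The Basic Assumption gives $\alpha\equiv\beta\mu_{\min}\in(0,1)$. The Hoffman bound $h(G)=1+\mu_{\max}/|\mu_{\min}|$ is at most the chromatic number $\chi(G)$ (Hoffman, 1970).

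**Proposition 7.** The exponent $p^*$ is finite if and only if $\alpha(h(G)-1)>1$. In that case,
$$\Big(1-\frac2{p^*}\Big)^2\ \ge\ \frac{1-\alpha}{\alpha\,(h(G)-1)}\ \ge\ \frac{1-\alpha}{\alpha\,(\chi(G)-1)}.$$
For the complete network with $n\ge3$,
$$\Big(1-\frac2{p^*}\Big)^2\le\frac{4(1-\alpha)}{\alpha\lfloor n/3\rfloor}.$$

Bipartite networks therefore admit no power-law cascade. For fixed $\alpha$, a bounded chromatic number keeps $p^*$ away from 2 at every network size. In MU, a larger Hoffman bound goes with more informative welfare-optimal signals on transitive networks. Here it widens the range of $\alpha$ in which information can create heavy tails.

**Example 1.** In linear Cournot oligopoly with $n$ firms and nonnegative outputs, $Q=I+\mathbf 1\mathbf 1^\top$. Up to a factor of two, this is the complete network with $\alpha=1/2$. So $p^*<\infty$ exactly when $n\ge4$, and $p^*-2=\Theta(n^{-1/2})$.

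Averaging (1) over permutations of $x$ shows that $p$-stability fails whenever some $x\ne0$ satisfies
$$\sum_i|x_i|^p+\Big(\sum_ix_i^{\langle p-1\rangle}\Big)\Big(\sum_ix_i\Big)\le0.$$
For $n=9$, the vector $(3,-1,\dots,-1)$ gives $p^*\le\log_372$. For $n=20$ and $p=3$, the vector $(9,9,-2,\dots,-2)$ gives $1602-1620<0$, so $p^*<3$. With twenty firms, rare large moves can already outweigh the cubic Taylor term.

## 7 Discussion

*Constrained design.* Theorem 1(i) is uniform in $\pi$, so it survives maximization over any class of information structures. Examples are public signals and structures in which agents already hold given signals about $\xi$. In each class, an optimal policy for the corrected linear-quadratic problem is second-order optimal for the nonlinear one.

*Non-Gaussian shocks.* Theorem 1(i), Proposition 2 and Theorem 3 do not use normality. For a general shock, the coefficient of $\varepsilon^2$ in $J_\varepsilon^*$ is $\sup_\pi\mathrm EL_2(b^\pi,\xi)$, which is at most $v_2$. Normality ensures equality.

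*Limits of the results.* The constants depend on the game, including $n$. Theorem 3 identifies the exponent but does not exclude factors such as $\log(1/\varepsilon)$, and its lower bound concerns moves up to a game-dependent size $\delta_0$. We do not treat boundary equilibria or games that are not globally monotone.

## Appendix: Proofs

Fix $\pi$ and $\varepsilon$, and write
$$a=a^{\pi,\varepsilon},\quad b=b^\pi,\quad z=(a,\theta),\quad w=\varepsilon(b,\xi),\quad N(z)=F(z)-Qa+R\theta.$$
Fix $r\in(0,1]$ so that the closed ball of radius $r$ lies in the interior of $\mathcal A\times\mathbb R^m$ and in the open region where $F$ and $v$ are $C^4$. Then $a_i\in\partial\mathcal A_i$ implies $|z|>r$. Also, $|N(z)|\le C\min\{|z|^2,|z|\}$.

For a square-integrable random vector $f$, let $Sf$ be the unique $x\in H$ with $\mathrm E_i[(Qx-f)_i]=0$ for all $i$. It exists by the Lax–Milgram theorem and is linear in $f$. In particular, $b=S(R\xi)$.

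**Lemma A1.** Let $x\in H$, and let $\bar x$ be its pointwise projection on $\mathcal A$. If $g\in L^2$ satisfies $\mathrm E_ig_i=0$ for all $i$, then $\kappa\|a-\bar x\|_2\le\|F(\bar x,\theta)-g\|_2$.

*Proof.* Monotonicity, (2), and $\mathrm E[(\bar x-a)\cdot g]=0$ give
$$\kappa\|a-\bar x\|_2^2\le\mathrm E[(\bar x-a)\cdot(F(\bar x,\theta)-F(a,\theta))]\le\mathrm E[(\bar x-a)\cdot(F(\bar x,\theta)-g)].$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma A2.** If $Q$ is $p$-stable, then $\|Sf\|_p\le C_p\|f\|_p$, where $C_p$ depends only on $Q$ and $p$.

*Proof.* Let $x=Sf$. Suppose first that the signals take finitely many values, so that $x$ is bounded. By (1), homogeneity and the first-order conditions,
$$c\,\mathrm E|x|^p\le\mathrm E\sum_id_ix_i^{\langle p-1\rangle}(Qx)_i=\mathrm E\sum_id_ix_i^{\langle p-1\rangle}f_i\le C\|x\|_p^{p-1}\|f\|_p.$$

In general, replace $\eta_i$ by a finite-valued rounding $\tilde x_i^k$ of $x_i$, with $\tilde x^k\to x$ in $L^2$. Let $x^k$ be the solution for these signals and the same $f$. Then $Q(x-x^k)$ is orthogonal to all profiles adapted to the coarser signals, including $\tilde x^k-x^k$. Therefore
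$$\kappa\|x-x^k\|_2^2\le\mathrm E[(x-\tilde x^k)\cdot Q(x-x^k)],$$
and $x^k\to x$ in $L^2$. Fatou's lemma along an almost surely convergent subsequence gives the bound. ∎

The next lemma separates two errors. Curvature near the origin is controlled in $L^q$ through the Jacobian. The rest of the game is controlled in $L^2$ through monotonicity.

**Lemma A3.** Let $2\le q<p^*$. Then $a=\varepsilon b+y+y'$, where
$$\mathrm E|y|^q+\mathrm E|y'|^2\le CD_q,\qquad D_q\equiv\mathrm E\min\{|w|^{2q},|w|^2\}.$$

*Proof.* Let $\tilde N$ be $N$ composed with the projection of $\mathbb R^{n+m}$ on the ball of radius $r_1\le r$. Since $DN(0)=0$, we can choose $r_1$ so that $\tilde N$ has Lipschitz constant at most $1/(2C_q)$. Moreover, $|\tilde N(\zeta)|\le C\min\{|\zeta|^2,1\}$.

By Lemma A2, the map $y\mapsto-S\tilde N(\varepsilon b+y,\theta)$ is a contraction on $L^q$ with factor $1/2$. Its fixed point $y$ lies in $H$ and satisfies $\|y\|_q\le2C_q\|\tilde N(w)\|_q$. Thus $\mathrm E|y|^q\le CD_q$.

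Put $x=\varepsilon b+y$, $y'=a-x$, and $g=Qx-R\theta+\tilde N(x,\theta)$. Then $\mathrm E_ig_i=0$. Where $|(x,\theta)|\le r_1$, we have $\bar x=x$ and $F(\bar x,\theta)=g$. Elsewhere,
$$|x-\bar x|+|F(\bar x,\theta)-g|\le C|(x,\theta)|.$$
Since $|(x,\theta)|\le2\max\{|w|,|y|\}$, Lemma A1 gives
$$\mathrm E|y'|^2\le C\,\mathrm E\big[|w|^2\mathbf 1_{|w|>r_1/2}+|y|^2\mathbf 1_{|y|>r_1/2}\big]\le C(D_q+\mathrm E|y|^q)\le CD_q.\qquad∎$$

### Proof of Proposition 2

The moment bound follows from Lemma A2. For the construction, let $p=p^*<\infty$.

*Step 1: the direction.* Define $\Phi_i(x)=x_i^{\langle p-1\rangle}(Qx)_i$. The convex hull of $\{\Phi(x):|x|=1\}$ is compact. If it missed the nonpositive orthant, strict separation would give $d\ge0$ with $d\cdot\Phi(x)>0$ on the sphere. Taking $x=e_i$ would show $d_i>0$, so $Q$ would be $p$-stable.

Hence some finitely supported random unit vector $\omega$ has $\mathrm E\Phi(\omega)\le0$. Since $\Phi(e_i)=q_{ii}e_i$ and $q_{ii}>0$, we can add mass at the vectors $e_i$ and renormalize to obtain
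$$\mathrm E\Phi(\omega)=0. \tag{A1}$$
As $\Phi$ is even, we may also take $\omega$ and $-\omega$ to have the same law.

*Step 2: large recommendations.* Let $T$ be independent of $\omega$, with $\Pr(T>t)=t^{-p}$ for $t\ge1$. Put $x=sT\omega$, where $s\in(0,1]$ is chosen below.

Let $\varphi$ be bounded, Borel, odd, and zero on $[-s,s]$. Since $|\omega_i|\le1$, a change of variables gives
$$\mathrm E[sT\varphi(sT\omega_i)\mid\omega]=\omega_i^{\langle p-1\rangle}\,ps^p\int_s^\infty\varphi(t)t^{-p}\,dt.$$
By (A1), $\mathrm E[\varphi(x_i)(Qx)_i]=0$. For even $\varphi$, this expectation vanishes by symmetry.

Consequently $g_i(t)=\mathrm E[(Qx)_i\mid x_i=t]$ has an odd version that vanishes for $|t|>s$. We may also take $|g_i(t)|\le C_0|t|$, where $C_0$ is the largest ratio $|(Q\omega)_i/\omega_i|$ over $i$ and support points with $\omega_i\ne0$. This constant does not depend on $s$.

*Step 3: small recommendations.* Let $h_i(\xi)=\mathbf 1_{R_i\xi>0}-\Pr(R_i\xi>0)$. Then $|h_i|\le1$ and $\mathrm Eh_i=0$. By part (d) of the Basic Assumption, $m_i\equiv\mathrm E[h_iR_i\xi]>0$. Define the odd function
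$$k_i(t)=\frac{g_i(t)+q_{ii}t}{m_i}\,\mathbf 1_{|t|\le s},$$
and choose $s$ so small that $|k_i|\le1$ for all $i$.

Draw $I$ uniformly from $\{0,1,\dots,n\}$, independently of $x$.

- If $I=0$, set $\eta=x$ and draw $\xi$ from its prior.
- If $I=i\ge1$, set $\eta=x_i\mathbf 1_{|x_i|\le s}\,e_i$ and draw $\xi$ with density $1+k_i(x_i)h_i(\xi)$ relative to its prior.

Because $\mathrm Ek_i(x_i)=0$, the marginal of $\xi$ is the prior. This defines $\pi^{\rm c}$.

For bounded Borel $\varphi$ with $\varphi(0)=0$, only $I=0$ and $I=i$ contribute to agent $i$'s obedience condition:
$$
(n+1)\,\mathrm E[\varphi(\eta_i)(Q\eta-R\xi)_i]
=\mathrm E\Big[\varphi(x_i)\Big(g_i(x_i)+\big(q_{ii}x_i-m_ik_i(x_i)\big)\mathbf 1_{|x_i|\le s}\Big)\Big]=0.
$$
For constant $\varphi$, the left side vanishes because $\mathrm E\eta=0$ and $\mathrm E\xi=0$. Since $p>2$, we have $\eta\in L^2$, and therefore $b^{\pi^{\rm c}}=\eta$. Finally, $\Pr(|\eta|>t)=(s/t)^p/(n+1)$ for $t\ge1$. *Q.E.D.*

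### Proof of Theorem 3

(i) Use Lemma A3 with $q=p$. Proposition 2 gives $D_p\le\mathrm E|w|^p\le C\varepsilon^p$. If $|a|>\delta$, then one of $\varepsilon|b|,|y|,|y'|$ exceeds $\delta/3$. Markov's inequality bounds each of these probabilities by $C_\delta\varepsilon^p$.

(ii) Use $\pi^{\rm c}$, and choose $q\in[2,p^*)$ with $2q>p^*$. By Proposition 2 and the moment assumption on $\xi$, we have $\Pr(|w|>t)\le C(\varepsilon/t)^{p^*}$ for all $t>0$. Hence
$$D_q\le C\varepsilon^{p^*}\Big(\int_0^1t^{2q-1-p^*}dt+\int_1^\infty t^{1-p^*}dt\Big)\le C\varepsilon^{p^*}.$$
For $\varepsilon\le\delta\le1$, Lemma A3 now gives
$$
\Pr(|a|>\delta)\ge\Pr(\varepsilon|b|>3\delta)-\Pr(|y|>\delta)-\Pr(|y'|>\delta)\ge\varepsilon^{p^*}\big(c\,\delta^{-p^*}-C\delta^{-q}\big),
$$
with $c,C$ independent of $\delta$. As $q<p^*$, the second term is at most half the first for all sufficiently small $\delta$. *Q.E.D.*

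### Proof of Theorem 1

Let $\phi(t)=\min\{t^2,t^3\}$. By the definition of $L$ and $\mathrm E\theta=0$,
$$J_\varepsilon(\pi)=v_0+\mathrm EL(z)+\ell\cdot\mathrm EF(z). \tag{A2}$$
Since $\mathrm E_iF_i=0$ wherever $a_i$ is interior,
$$|\mathrm EF_i|+|\mathrm E[a_iF_i]|\le C\,\mathrm E[|z|^2\mathbf 1_{|z|>r}]. \tag{A3}$$
Taylor's theorem and the growth bounds give $|L(z)-L_2(z)|+|a||N(z)|\le C\phi(|z|)$. Therefore
$$\big|J_\varepsilon(\pi)-v_0-\mathrm EL_2(z)\big|+\sum_i\big|\mathrm E[a_i(Qa-R\theta)_i]\big|\le C\,\mathrm E\phi(|z|). \tag{A4}$$

Suppose that $\mathrm E|b|^p\le C$ for some $p\in(2,4]$. Lemma A3 with $q=2$ and the inequality $\phi(t+t')\le8(\phi(t)+\phi(t'))$ give
$$\mathrm E|a-\varepsilon b|^2\le C\varepsilon^p,\qquad\mathrm E\phi(|z|)\le C\varepsilon^{\min\{p,3\}}. \tag{A5}$$
By Proposition 2, these bounds hold uniformly in $\pi$ if $p<p^*$. For $\pi^{\rm g}$ they hold with $p=4$, because $b$ is then Gaussian.

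(i) By the Cauchy–Schwarz inequality and (A5),
$$|\mathrm EL_2(z)-\mathrm EL_2(w)|\le C\big(\|w\|_2\|z-w\|_2+\|z-w\|_2^2\big)\le C\varepsilon^{1+p/2}.$$
Combine this with (A4), noting that $1+p/2\le\min\{p,3\}$.

(ii) The same calculation with exponent 4 gives $J_\varepsilon(\pi^{\rm g})=v_0+\varepsilon^2v_2+O(\varepsilon^3)$. It remains to bound $J_\varepsilon(\pi)$ above for arbitrary $\pi$.

Put $X=\mathrm E[aa^\top]/\varepsilon^2$ and $Y=\mathrm E[a\xi^\top]/\varepsilon$. This pair satisfies the semidefinite constraint of (P). By (A4) and (A5), its residual $\Delta=\operatorname{diag}(XQ^\top-YR^\top)$ is $O(\varepsilon^{p-2})$.

We repair the residual as follows. The second moments of the profile $t(R_i\xi)e_i$ with $\xi$ satisfy the semidefinite constraint and have residual $(q_{ii}t^2-t)\operatorname{Var}(R_i\xi)e_i$. The scalar factor takes both signs as $t$ varies. So convex combinations of $2n$ fixed pairs produce every residual in a ball of some radius $c$.

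If $\Delta\ne0$, take such a combination $(X',Y')$ with residual $-c\Delta/|\Delta|$, and put $s=|\Delta|/c$. Then $((X,Y)+s(X',Y'))/(1+s)$ is feasible. In all cases,
$$V\bullet X+W\bullet Y\le v^{\rm sdp}+C|\Delta|.$$
Thus $\mathrm EL_2(z)\le\varepsilon^2v_2+C\varepsilon^p$, and (A4) completes the proof.

(iii) If $p^*\le3$, let $v(a)$ be smooth with values in $[0,1]$, zero near the origin, and one for $|a|\ge\delta_0$. Then $v_0=v_2=0$, while Theorem 3 gives $J_\varepsilon^*\ge c\varepsilon^{p^*}$ for small $\varepsilon$.

If $p^*>3$, let $v$ be smooth, bounded, and equal to $a_1^3$ near the origin. Again $v_0=v_2=0$. Tell agent 1 whether $R_1\xi>1$, and tell the others nothing. Then $b=e_1\mathrm E_1[R_1\xi]/q_{11}$. The variable $b_1$ has mean zero and two values, and the positive value has probability below $1/2$. Hence $\mathrm Eb_1^3>0$. By (A5) with exponent 4, both values of $a_1$ are within $O(\varepsilon^2)$ of those of $\varepsilon b_1$. So $J_\varepsilon^*\ge c\varepsilon^3$ for small $\varepsilon$. *Q.E.D.*

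### Proof of Corollary 4

By the definitions,
$$z^\top M_\Lambda z=\theta^\top\Gamma\theta+a^\top\Lambda(Qa-R\theta)-a^\top Va-a^\top W\theta. \tag{A6}$$
By (A4), (A5) and Theorem 1(ii), its expectation is $J_\varepsilon^*-J_\varepsilon(\pi)+O(\varepsilon^p)$. Since $M_\Lambda\succeq O$,
$$|A_\Lambda a-B_\Lambda\theta|^2\le|M_\Lambda z|^2\le|M_\Lambda|\,z^\top M_\Lambda z.$$
*Q.E.D.*

### Proof of Theorem 5

Put $K=A_\Lambda^{-1}B_\Lambda$ and $y=a-K\theta$. In this proof, $C$ does not depend on the parameters $\delta$ and $M$ introduced below.

*Step 1: large moves are a small part of $y$.* We claim that for every $\delta\in(0,r]$,
$$\mathrm E[|z|^2\mathbf 1_{|z|>\delta}]\le\delta\,\mathrm E|y|^2+C_\delta\varepsilon^4. \tag{A7}$$
Let $s=\max_i|a_i|$ and $\delta_1=\delta/\sqrt{2n}$, and suppose $|z|>\delta$. If $|\theta|\ge|a|$, then $|z|^2\le4|\theta|^4/\delta^2$. Otherwise $|z|^2\le2|a|^2$ and $s>\delta_1$. It thus suffices to bound $\mathrm E[|a|^2\mathbf 1_{s>\delta_1}]$.

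For $M\ge1$, define
$$\delta_2=\delta_1e^{-M},\qquad\gamma(t)=\min\{1,M^{-1}\log^+(t/\delta_2)\},\qquad\psi_i=a_i\gamma(|a_i|).$$
The profile $a-\psi$ belongs to $H_{\mathcal A}$, so (2) gives $\mathrm E[\psi\cdot F]\le0$. Since $t\log(s/t)\le s$ for $0<t\le s$,
$$|\psi_i-\gamma(s)a_i|\le(s/M)\mathbf 1_{s>\delta_2}.$$
Also, $a\cdot F(z)\ge\frac\kappa2|a|^2-C|\theta|^2$ and $|F(z)|\le C|z|$. Together these yield
$$\mathrm E[|a|^2\mathbf 1_{s>\delta_1}]\le C\,\mathrm E\big[(|a|^2/M+|\theta|^2)\mathbf 1_{s>\delta_2}\big]\le\frac CM\mathrm E|y|^2+C\,\mathrm E[|\theta|^2\mathbf 1_{s>\delta_2}].$$
If $s>\delta_2$, then $|y|$ or $|K\theta|$ exceeds $\delta_2/2$. Hence
$$|\theta|^2\mathbf 1_{s>\delta_2}\le\frac{2|y||\theta|^2}{\delta_2}+\frac{4|K|^2|\theta|^4}{\delta_2^2}\le\frac{|y|^2}M+C_{\delta,M}|\theta|^4.$$
Taking $M$ large proves (A7).

*Step 2: completing the square.* Let $L^\Lambda(z)=L(z)-(\Lambda a)\cdot F(z)$. Its quadratic Taylor term is
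$$L_2(z)-a^\top\Lambda(Qa-R\theta)=-y^\top A_\Lambda y+\theta^\top(K^\top A_\Lambda K+U)\theta. \tag{A8}$$
Under $\pi^{\rm g}$, the expression (A6) evaluated at $(b,\xi)$ has mean zero, so $b=K\xi$. Evaluating (A8) at this $(b,\xi)$ and taking expectations gives $(K^\top A_\Lambda K+U)\bullet Z=v_2$.

Let $P$ be $L^\Lambda$ minus (A8), and let $P_3$ be its cubic Taylor term. For $|z|\le\delta$ we have $|y|\le C\delta$, and so
$$|P(z)-P_3(K\theta,\theta)|\le C\big(|y||\theta|^2+|y|^3+|\theta|^4\big)\le C\delta|y|^2+C_\delta|\theta|^4.$$
For $|z|>\delta$, the same difference is at most $C(|z|^2+|\theta|^4)$. By symmetry of the Gaussian law, $\mathrm EP_3(K\theta,\theta)=0$. Now (A2), (A3) and (A7) give, for every $\pi$,
$$\big|J_\varepsilon(\pi)-v_0-\varepsilon^2v_2+\mathrm E[y^\top A_\Lambda y]\big|\le C\delta\,\mathrm E|y|^2+C_\delta\varepsilon^4.$$

Fix $\delta$ so that $C\delta$ is below the smallest eigenvalue of $A_\Lambda$. Then $J_\varepsilon^*\le v_0+\varepsilon^2v_2+O(\varepsilon^4)$. Under $\pi^{\rm g}$, (A5) gives $\mathrm E|y|^2=O(\varepsilon^4)$, which yields the matching lower bound. *Q.E.D.*

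### Proof of Proposition 6

Multiplying rows by positive numbers preserves $p$-stability. We may therefore write $Q=I-B$ with $b_{ii}=0$. All principal submatrices of $Q$ remain nonsingular. Let $\operatorname{abs}(\cdot)$ denote the entrywise absolute value.

Suppose that $\rho\le1$, and fix $p\ge2$. We prove $p$-stability by induction on $n$. The case $n=1$ is trivial.

If $\operatorname{abs}(B)$ is irreducible, take positive right and left Perron vectors $u$ and $\nu$. Put $d_i=\nu_iu_i^{1-p}$ and $x_i=u_iy_i$. By Young's inequality, the sum in (1) is
$$\sum_i\nu_iu_i|y_i|^p-\sum_{i,j}\nu_ib_{ij}u_jy_i^{\langle p-1\rangle}y_j\ \ge\ (1-\rho)\sum_i\nu_iu_i|y_i|^p.$$
It can vanish at $x\ne0$ only if $\rho=1$ and $b_{ij}y_j=|b_{ij}|y_i$ for all $i,j$. This would give $Qx=0$, which is impossible.

If $\operatorname{abs}(B)$ is reducible, reorder the agents so that $Q$ is block upper triangular with two diagonal blocks. By induction these are $p$-stable, with weights $d^1$ and $d^2$. With weights $(d^1,td^2)$, the sum in (1) is at least
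$$c|x^1|^p-C|x^1|^{p-1}|x^2|+tc|x^2|^p.$$
For large $t$, this is positive at every $x\ne0$.

Conversely, suppose $p^*=\infty$. Given $p$ and its weights, $\sum_id_i|x_i|^p$ is nonincreasing along $\dot x=-Qx$. With $D=\operatorname{Diag}(d_i^{1/p})$, the matrix $De^{-tQ}D^{-1}$ thus has $\ell^p$ operator norm at most 1, and hence $\ell^\infty$ operator norm at most $n^{1/p}$. The latter norm is unchanged by taking entrywise absolute values. Letting $p\to\infty$ shows that $\operatorname{abs}(e^{-tQ})$ has spectral radius at most 1.

As $t\downarrow0$, we have $\operatorname{abs}(e^{-tQ})=I+t(\operatorname{abs}(B)-I+O(t))$. By continuity of eigenvalues, this matrix has an eigenvalue $1+t(\rho-1+o(1))$. Hence $\rho\le1$. *Q.E.D.*

### Proof of Proposition 7

Here $\rho=|\beta|\mu_{\max}=\alpha(h(G)-1)$, so the first claim follows from Proposition 6.

Fix $p\ge2$ and put $\tau=1-2/p$. Let $u>0$ be the Perron vector of $G$. Set $d_i=u_i^{2-p}$, $x_i=u_iy_i$ and $\zeta_i=y_i^{\langle p/2\rangle}$. We use the following two-point inequality of Stroock–Varopoulos type:
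$$\tfrac12\big(y_i^{\langle p-1\rangle}y_j+y_j^{\langle p-1\rangle}y_i\big)\ge\zeta_i\zeta_j-\tfrac{\tau^2}2(\zeta_i^2+\zeta_j^2).$$
It is immediate if $y_iy_j=0$. Otherwise put $t=\log|\zeta_i/\zeta_j|$. The left side equals $\zeta_i\zeta_j\cosh(\tau t)$. The inequality then follows from $0\le\cosh(\tau t)-1\le\tau^2\cosh t$ and $|\zeta_i\zeta_j|\cosh t=(\zeta_i^2+\zeta_j^2)/2$.

By symmetry of $G$, the sum in (1) satisfies
$$\sum_iu_i^2\zeta_i^2+|\beta|\sum_{i,j}g_{ij}u_iu_jy_i^{\langle p-1\rangle}y_j\ \ge\ (1-\alpha-\rho\tau^2)\sum_iu_i^2\zeta_i^2.$$
Thus $Q$ is $p$-stable whenever $\tau^2<(1-\alpha)/\rho$. Since it is not $p^*$-stable, the lower bound follows.

For the complete network, $Q=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. Let $k=\lfloor n/3\rfloor$. The upper bound is trivial if $4(1-\alpha)/(\alpha k)\ge1$. Otherwise choose $p$ with $\tau^2=4(1-\alpha)/(\alpha k)$. Let $x$ have $k$ coordinates equal to $2^{1-\tau}$, another $2k$ equal to $-1$, and the rest zero. Then
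$$\sum_ix_i^{\langle p-1\rangle}(Qx)_i=6k(1-\alpha)-4\alpha k^2(2^\tau+2^{-\tau}-2)\le k(1-\alpha)\big(6-16(\log2)^2\big)<0.$$
Averaging over permutations of $x$ shows that no positive weights satisfy (1). Hence $p^*\le p$. *Q.E.D.*

## References

Benigno, P. and M. Woodford (2012). Linear-quadratic approximation of optimal policy problems. *Journal of Economic Theory* 147, 1–42.

Bergemann, D., T. Heumann and S. Morris (2015). Information and volatility. *Journal of Economic Theory* 158, 427–465.

Bergemann, D. and S. Morris (2013). Robust predictions in games with incomplete information. *Econometrica* 81, 1251–1308.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 647–702.

Cieslak, A., S. Malamud and A. Schrimpf (2020). Policy announcement design. Working paper.

Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Annales de l'Institut Henri Poincaré C* 20, 889–909.

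Hoffman, A. J. (1970). On eigenvalues and colorings of graphs. In *Graph Theory and Its Applications*, Academic Press, 79–91.

Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. *Econometrica* 65, 1283–1309.

Kanter, M. (1972). Linear sample spaces and stable processes. *Journal of Functional Analysis* 9, 441–459.

Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa* 17, 189–206.

Miyashita, M. and T. Ui (2025). LQG information design. arXiv:2312.09479, version of August 2025.

Pastravanu, O. and M. Voicu (2006). Generalized matrix diagonal stability and linear dynamical systems. *Linear Algebra and its Applications* 419, 299–310.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 520–534.

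Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge." *American Economic Review* 79, 385–391.

Smolin, A. and T. Yamashita (2026). Information design in smooth games. *Theoretical Economics*, forthcoming.

Ui, T. (2016). Bayesian Nash equilibrium and variational inequalities. *Journal of Mathematical Economics* 63, 139–146.

Weinstein, J. and M. Yildiz (2007). Impact of higher-order uncertainty. *Games and Economic Behavior* 60, 200–212.
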